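# The asymptotic gap of $p$-step formulations for vehicle routing with independent random costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p$-step formulations of the capacitated vehicle routing problem use paths of $p$ arcs as variables. They range from the vehicle flow formulation to the set partitioning formulation. We determine how fast their linear programming bounds improve with $p$ on symmetric random instances. These have $n$ customers of unit demand, an unlimited fleet of capacity $Q$, a depot at distance $D$ from every customer, and independent exponential costs of mean $n$, truncated at $2D$. For large fixed $p$, any fixed $D\ge\ln p$ and any $Q\ge pD$, the $p$-step bound falls short of the optimum by $(1+o_p(1))\,n\ln p/(2p)$, with probability tending to one as $n\to\infty$. This gap remains even if the loads of consecutive paths are matched exactly. Consequently, for every fixed $p$ and sufficiently large $D$ and $Q/D$, the vehicle flow formulation with two-cycle inequalities gives the better bound on these instances.

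## 1 Introduction

Exact methods for the capacitated vehicle routing problem (CVRP) depend on linear programming bounds. Vehicle flow (VF) formulations are small but weak, whereas set partitioning (SP) formulations are strong but have a variable for every route. Munari, Dollevoet and Spliet [8] connected the two through the $p$-step formulations, whose variables are partial paths of $p$ arcs. They proved that the bound $\tilde z_p$ does not decrease when $p$ is replaced by a multiple, and that it can move either way otherwise. They also asked whether some value of $p$ combines a strong bound with good practical performance, with long routes as the main motivation. Their later article [5] uses a different treatment of loads and obtains from the family the strongest known formulations of given polynomial degree.

These comparisons do not say how much is gained by increasing $p$ on a typical instance. In this paper, we answer this question for independent symmetric costs and long routes. The gap is asymptotically
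$$\frac{\ln p}{2p}\quad\text{per customer,}$$
on a scale in which the optimum is about $2.04$ per customer. Theorem 2.1 gives the precise statement. It covers the formulations of [8] and [5], as well as the stronger version in which loads are matched exactly.

The main part of the proof is the lower bound on the gap. A fractional solution can turn back only where two steps meet, and there are about $n/p$ such junctions. This suggests a gap of order $1/p$ per customer. We show that the relaxation does worse, because it can place nearly all its junctions at unusually isolated customers, although each step must have exactly $p$ arcs. A matching upper bound shows that the constant $1/2$ is exact.

Partial paths were used earlier by Petersen and Jepsen [10]. Bramel and Simchi-Levi [3] proved that the set covering bound is asymptotically tight in a geometric random model. We know of no earlier result on the rate in $p$ in any random model. Our instances are those of the diluted mean field traveling salesman problem, studied by Parisi and Wästlund [9] following Frieze [6] and Wästlund [12]. We use their cavity recursion for the upper bound on the gap. Other borrowed arguments are credited where they appear.

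Section 2 describes the formulations and states the result. Sections 3 and 4 prove the upper and lower bounds on the gap. Section 5 discusses consequences and limitations.

## 2 Formulations and random instances

Let $V=\{1,\dots,n\}$ be the set of customers, and let $0$ and $n+1$ represent the depot. All demands equal one, the capacity $Q$ is an integer, and the fleet is unlimited.

### 2.1 The $p$-step formulations

A *step* is an elementary path with at most $Q$ customers that either has exactly $p$ arcs, or starts at $0$ and has at most $p$ arcs. Every $p$-step relaxation minimizes the cost of a nonnegative combination of steps, subject to two conditions at each customer $v$:

- the arcs leaving $v$ have total weight one;
- the steps starting at $v$ have the same total weight as those ending at $v$.

Let $z_p^-$ be the optimal value under these conditions alone. The versions of the formulation differ in the load constraints that they add.

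A *$p$-walk* is a walk from $0$ to $n+1$ that is a concatenation of steps and makes at most $Q$ customer visits, counted with multiplicity. Let $z_p^+$ be the minimum cost of a nonnegative combination of $p$-walks that visits every customer with total weight one. This is the version in which loads are matched exactly. From now on, $\tilde z_p$ denotes any bound satisfying
$$z_p^-\le\tilde z_p\le z_p^+ .$$

This includes the bound of [8]. Indeed, given a combination of $p$-walks with arc flows $x$, let $\varphi_i$ be the average position of the visits to $i$. Then $\varphi_j\ge\varphi_i+x_{ij}-Q(1-x_{ij})$, as in the proof of [8, Proposition 3.1]. It also includes the bound of [5], in which each step carries the load accumulated before it, since every walk balances these loads by itself.

### 2.2 The instances and the main result

The edges between customers have independent exponential *lengths* $\ell_{ij}$ of mean $n$. The costs are
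$$c_{ij}=c_{ji}=\min\{\ell_{ij},2D\},\qquad c_{0i}=c_{i,n+1}=D .$$
The truncation expresses that one can always drive past the depot.

Let $z$ denote any one of the following three values: the CVRP optimum, the SP bound, or the VF bound with the two-cycle inequalities $x_{ij}+x_{ji}\le1$ for $i,j\in V$.

We write *w.h.p.* for "with probability tending to one as $n\to\infty$", with $p$ and $D$ fixed. Terms $o(n)$ may depend on $p$ and $D$. The letter $C$ denotes absolute constants, and $C_\varepsilon$ denotes constants depending only on $\varepsilon$. Their values may change between occurrences.

**Theorem 2.1.** *For every $\varepsilon>0$ there is $p_0$ with the following property. For all fixed $p\ge p_0$ and $D\ge\ln p$, and every $Q=Q(n)\ge pD$, w.h.p.*
$$(1-\varepsilon)\frac{n\ln p}{2p}\ \le\ z-\tilde z_p\ \le\ (1+\varepsilon)\frac{n\ln p}{2p}.$$

### 2.3 Two auxiliary linear programs

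For $U\subseteq V$, consider the following program on the edges inside $U$:
$$F(U)=\min\Big\{\sum_e \ell_ex_e+D\sum_{v\in U}\big(2-x(\delta(v))\big):\ x(\delta(v))\le2,\ 0\le x\le1\Big\}.$$
Write $F=F(V)$. Only the *short* edges, those with $\ell_e<2D$, are needed, and replacing $\ell$ by $c$ does not change the value. The dual maximizes
$$\Phi(\sigma)=2\sum_{v}\sigma_v-\sum_{uv}(\sigma_u+\sigma_v-\ell_{uv})^+\qquad\text{over }\sigma\le D.$$

A *$p$-path* is an undirected elementary path with $p$ edges in $V$. Let $Y_p$ be the minimum cost of a nonnegative combination of $p$-paths with all degrees at most two, where each missing unit of degree costs $D$. For prices $\pi$, put $r_{uv}=c_{uv}-\pi_u-\pi_v$. By duality,
$$Y_p=\max\Big\{2\sum_{v}\pi_v:\ \pi\le D,\ r(P)\ge0\text{ for every $p$-path }P\Big\}.\tag{2.1}$$

**Proposition 2.2.** *W.h.p., every $U\subseteq V$ with $|U|\ge3$ has a Hamilton cycle $T_U$ with $F(U)\le c(T_U)\le F(U)+o(n)$. This cycle depends only on the lengths inside $U$. It is determined by $U$ and an edge set $H\subseteq T_U$ with $\ell(H)\le F(U)$.*

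**Proof.** Take an optimal vertex of the program restricted to short edges. The fractional edges are determined by the tight degree constraints, and a tight node that meets one fractional edge meets at least two. Hence they form disjoint odd cycles with values $1/2$.

Replace each such cycle by its shortest maximum matching. Then delete one edge from each cycle of the resulting graph. This leaves a set $H$ of disjoint paths covering $U$, possibly including single nodes, with $\ell(H)\le F(U)$. Join these paths into a cycle by a fixed rule based on the node labels.

Each joining edge costs at most $2D$, the penalty for its two missing degrees. So the loss is at most $2D$ per cycle treated. For fixed $k$, the expected number of cycles of at most $k$ short edges is bounded. Hence w.h.p. every family of disjoint cycles of short edges has $o(n)$ members. Finally, $T_U$ is feasible for $F(U)$. $\square$

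Summing $r(P)\ge0$ over the $p$-paths in $T_U$ shows that every $\pi$ feasible in (2.1) satisfies
$$2\sum_{v\in U}\pi_v\le c(T_U)\le F(U)+o(n)\qquad(|U|>p).\tag{2.2}$$

**Proposition 2.3.** *Let $2\le p\le Q$. Then $z_p^+\le Y_p+4Dn/Q$, and w.h.p. $F\le z\le F+2Dn/Q+o(n)$.*

**Proof.** In all three problems defining $z$, an edge has total flow at most one, so $F\le z$. Cutting $T_V$ into $\lceil n/Q\rceil$ routes gives the upper bound on $z$.

Take an optimal solution for $Y_p$ and orient each path both ways with half its weight. The total weight is some $\lambda\le n/p$, and starts balance ends at every node. Let $k=\lfloor Q/p\rfloor$. By this balance, there is a random sequence of $k$ paths, each starting where the previous one ends, and each distributed in proportion to the weights.

Prepend $0$ to this sequence and replace its last node by $n+1$. The result is a $p$-walk with $kp$ visits. Give these walks total weight $\lambda/k$. Each customer is then visited with weight equal to half its degree. Cover the remainder by routes $(0,v,n+1)$, whose cost equals the penalty in $Y_p$. The extra cost is at most $2D\lambda/k\le4Dn/Q$. $\square$

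For $Q\ge pD$ these error terms are $O(n/p)$. It therefore suffices to compare $F$ with $z_p^-$ and with $Y_p$.

## 3 An upper bound on the gap

We first bound the amount by which a $p$-step solution can violate the two-cycle inequalities. We then bound the value of these violations.

**Proposition 3.1.** *In any solution of the program defining $z_p^-$, let $x_e$ be the total flow on the edge $e\subseteq V$ in both directions. Then $\sum_e(x_e-1)^+\le n/(2p)$.*

**Proof.** Let $t_v$ be the weight of the steps starting at $v$, and let $e$ be an edge at $v$. The steps with $v$ as an endpoint have weight $2t_v$. A step that uses $e$ and has $v$ in its interior also uses another edge at $v$, possibly a depot arc. Such steps have weight at most $2-x_e$. Hence $x_e-1\le t_v$.

At most one edge at $v$ has $x_e>1$, so $2\sum_e(x_e-1)^+\le\sum_vt_v$. A step starting at a customer has exactly $p$ arcs, all leaving customers. Thus $p\sum_vt_v\le n$. $\square$

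We use the following result of Parisi and Wästlund [9, Proposition 5.1 and Section 5.2]. Consider the rooted tree in which the edges from each node to its children have lengths given by an independent rate one Poisson process on $[0,2D]$. Assign arbitrary values in $[-D,D]$ at depth $k$, and propagate them towards the root by
$$f(v)=\min\{D,\ \min\nolimits_2(\ell_{vw}-f(w))\},$$
where $\min_2$ is the second smallest value over the children $w$, or $\infty$ if there are fewer than two. As $k\to\infty$, the largest and smallest possible root values converge to a common limit $X$. With $\psi(t)=(1+t)e^{-t}$, its law satisfies, for $|x|\le D$,
$$\Pr[X\ge x]=\psi(G(x)),\qquad G(x)=\int_{-x}^D\Pr[X\ge t]\,dt,\qquad(2+G(0))e^{-G(0)}>1.$$

We turn these values into dual prices, in the spirit of the relation between message passing and duality for $b$-matchings [1].

**Proposition 3.2.** *Fix $D>0$ and $s\ge1$. W.h.p. there is $\sigma\le D$ with $\Phi(\sigma)\ge F-o(n)$ such that $\mu_{uv}=(\sigma_u+\sigma_v-\ell_{uv})^+$ satisfies $\sum_e(\mu_e-s)^+\le Cns^3e^{-s}$.*

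**Proof.** We first bound the tail of $X$ uniformly in $D$. We have $G(0)<1.15$. For $0\le x\le D$ this gives $G'(x)=\psi(G(-x))\ge\psi(1.15)>1/2$, so $G(x)\ge x/2$. Hence $G(-x)\le\int_x^\infty\psi(t/2)\,dt$, which is integrable over $x\ge0$. Since $G'(x)\ge1-G(-x)$, we get $G(x)\ge x-C$. Thus $X$ is stochastically dominated by $C$ plus the sum of two independent standard exponentials. For an independent copy $X'$,
$$\mathbb E\big[((X+X'-s)^+)^2\big]\le Cs^3e^{-s}.\tag{3.1}$$

By Brouwer's theorem, there are numbers $f_{uv}\in[-D,D]$ on the oriented short edges with
$$f_{uv}=\min\{D,\ \min\nolimits_2\{\ell_{uw}-f_{wu}:w\ne v\}\}.$$
At $u$, list the entries $\ell_{uw}-f_{wu}$ together with three copies of $D$. Let $a_u\le b_u$ be the second and third smallest, and put $\sigma_u=(a_u+b_u)/2$. *Select* a short edge $uv$ if $\ell_{uv}<f_{uv}+f_{vu}$. There are two cases.

- If the entry of $v$ at $u$ is below $b_u$, then it is at most $a_u$, we have $f_{uv}=b_u$, and $uv$ is selected.
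- Otherwise $f_{uv}=a_u$, and $uv$ is not selected.

So at most two edges are selected at each node. A selected edge has $\ell_{uv}\le a_u+b_v$ and $\ell_{uv}\le a_v+b_u$. Hence $\ell_{uv}\le\sigma_u+\sigma_v\le f_{uv}+f_{vu}$. For other short edges the first two inequalities are reversed. So $\mu_e=0$ on all unselected edges.

Let $d_u$ be the selected degree of $u$. The cost of the selected solution exceeds $\Phi(\sigma)$ by $\sum_u(2-d_u)(D-\sigma_u)$. If $d_u<2$, then $a_u=b_u$. In that case either $\sigma_u=D$, or $u$ meets a *tie*, that is, an edge with $\ell_{uv}=f_{uv}+f_{vu}$.

The graph of short edges converges locally in probability to the Poisson tree. By the cited result, the pair $(f_{uv},f_{vu})$ at a typical short edge converges to $(X,X')$, independently of $\ell_{uv}$ and for any choice of fixed point. As $\ell_{uv}$ has a density, there are $o(n)$ ties, and $\Phi(\sigma)\ge F-o(n)$. Moreover, $\frac1n\sum_{uv}(f_{uv}+f_{vu}-\ell_{uv}-s)^+$ converges in probability to one quarter of the left side of (3.1). $\square$

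**Corollary 3.3.** *For fixed $p\ge3$ and $D>0$, w.h.p. $F-z_p^-\le n(\ln p+3\ln\ln p+C)/(2p)$.*

**Proof.** We have $c_{uv}\ge\sigma_u+\sigma_v-\mu_{uv}$, $D\ge\sigma_v$ and $x_e\le2$. By Proposition 3.1, any solution therefore costs at least
$$2\sum_v\sigma_v-\sum_e\mu_ex_e\ \ge\ \Phi(\sigma)-\frac{sn}{2p}-\sum_e(\mu_e-s)^+ .$$
Take $s=\ln p+3\ln\ln p$. $\square$

## 4 A matching lower bound on the gap

Suppose that $u$ and $v$ are close to each other and at distance at least $L$ from all other customers. A tour pays about $2L$ to visit them. The relaxation can use paths ending in $(w,u,v)$ and $(w',v,u)$, with weight $2/3$ each, and pay only $4L/3$. The $2n/p$ available path ends suffice for $3n/(2p)$ such pairs, and that many exist with $L\approx\frac12\ln p$. The saving would be $Ln/p$.

The difficulty is that nearly all paths must then have both ends at such pairs and still have exactly $p$ edges. We work in the dual (2.1) and show that a bounded number of additional edges per path is enough to arrange this.

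### 4.1 Edges of small length

Let $V_2\subseteq V$ be a set of at least $0.9n$ customers, chosen independently of the lengths.

**Proposition 4.1.** *Fix $0<\alpha\le0.1$ and $\alpha\le\beta\le0.7$. W.h.p., every set $A$ of $\lceil\alpha n\rceil$ customers is joined to more than $\beta n$ nodes of $V_2\setminus A$ by edges of length at most $K(\alpha,\beta)=25(\beta/\alpha)\ln(e/\beta)$.*

**Proof.** Otherwise there is a set $A'$ of size $\lfloor\beta n\rfloor$ such that no such edge joins $A$ to $V_2\setminus(A\cup A')$. The latter set has at least $0.1n-1$ nodes. For given $A$ and $A'$, the probability is at most $\exp(-(2.5-o(1))n\beta\ln(e/\beta))$. There are at most $\exp((2+o(1))n\beta\ln(e/\beta))$ choices. $\square$

The next argument is a dual form of the expansion argument used by Talagrand [11] for the assignment problem.

**Proposition 4.2.** *W.h.p., for every $U\supseteq V_2$ and every optimal dual solution $\sigma$ for $F(U)$,*
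$$F(U)\le Cn,\qquad\sum_v(\sigma_v^+)^2\le Cn,\qquad\sum_v\big(\sigma_v-(\ln p)^3\big)^+\le n/p,$$
*where the last inequality assumes $p\ge C$.*

**Proof.** For $t>0$, let $N(t)$ count the nodes with $\sigma_v\ge t$, and let $N^-(t)$ count those with $\sigma_v\le-t$. By complementary slackness, a node of the second kind has degree two in an optimal solution, and its support edges lead to nodes of the first kind. So $N^-(t)\le N(t)$, and in particular $N^-(t)\le n/2$.

Each node meets at most two edges with $\sigma_u+\sigma_v>\ell_{uv}$. By Proposition 4.1, therefore,
$$N(t+K(\alpha,\beta))>\alpha n\quad\Longrightarrow\quad N^-(t)\ge(\beta-2\alpha)n-2 .$$
Taking $\alpha=1/16$ and $\beta=0.7$ gives $N(C)\le n/16$. Taking $\alpha=2^{-j}$ and $\beta=5\alpha$ for $j=5,6,\dots$ gives $N(Cj^2)\le2^{-j}n$ by induction. Only finitely many $j$ are needed, because $\sigma\le D$. The three inequalities follow by summation. $\square$

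We will also need to find an edge of small length in sets that depend on an optimal tour and on optimal prices. For $B\ge1$, call an object *$B$-simple* if it is computed from an edge set $H$ with $\ell(H)\le Bn$ and a string of $\lfloor Bn\rfloor$ bits, by a rule that is fixed in advance and does not see the lengths. We use finitely many such rules, each specified by the construction in which it appears.

**Proposition 4.3.** *Fix $B\ge1$, $\rho>0$ and a rule. W.h.p., every $B$-simple set of at least $\rho n^2$ edges contains an edge of length at most $4B/\rho$.*

**Proof.** The lengths have density at most $1/n$. So the expected number of sets $H$ with $k$ edges and $\ell(H)\le Bn$ is at most $(Bn^2/2)^k/(k!)^2$. These terms sum to at most $e^{\sqrt{2B}\,n}$, and those with $k>n^{3/2}$ sum to $o(1)$.

Fix a smaller $H$ and a string that produce at least $\rho n^2$ edges. The lengths outside $H$ are independent of those on $H$. They all exceed $4B/\rho$ on the produced set with probability at most $e^{-(4-o(1))Bn}$. Since $\sqrt{2B}+B\ln2<4B$, the union bound finishes the proof. $\square$

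### 4.2 Prices along a tour

In this subsection, $W\supseteq V_2$ is arbitrary, $T=T_W$, and $\pi$ is any feasible solution of (2.1). The statements hold w.h.p. for all these choices simultaneously. By Propositions 2.2 and 4.2, $T$ is $C$-simple.

Number the nodes cyclically along $T$, and write $r[a,b]$ for the sum of $r$ along $T$ from $a$ to $b$. Define
$$g=\frac{p\,r(T)}{|W|},\qquad\bar r_e=r_e-\frac gp,\qquad\kappa=1+\frac1n\sum_{v\in W}|\pi_v| .$$
Thus $g\ge0$ is the mean of the nonnegative numbers $r[a,a+p]$. Also $\bar r(T)=0$, and every $p$-path has $\bar r\ge-g$. Below, $\gamma$ ranges over the numbers $2^{-j}$ with $j\ge7$.

**Proposition 4.4.** *Fix $\gamma$. Let $A\subseteq W$ have $\lceil\gamma n\rceil$ nodes, and let $h:W\to[0,\infty)$ have sum at most $\lambda n$. Then at least $\sqrt\gamma\,n/2$ nodes $b\in W\setminus A$ have both of the following properties:*

- *$h(b)\le5\lambda/\sqrt\gamma$;*
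- *an edge of length at most $C\gamma^{-2/3}$ joins $b$ to a node of $A$ whose distance from $b$ on $T$ exceeds $p$.*

**Proof.** Proposition 4.1 gives $\sqrt\gamma\,n$ neighbors of $A$ within length $K=K(\gamma,\sqrt\gamma)\le C\gamma^{-2/3}$.

For a given description of $T$, consider the edges between nodes at distance $2,\dots,p$ on $T$. They lie outside $H$. At least $k$ of them have length at most $K$ with probability at most $(pK)^k/k!$. For $k=\lceil n/\sqrt{\ln n}\rceil$ this is $e^{-\omega(n)}$. By the count of descriptions in the previous proof, there are $o(n)$ such edges for every $W$.

Discard their endpoints, the at most $2|A|$ neighbors of $A$ on $T$, and the at most $\sqrt\gamma\,n/5$ nodes where $h$ is too large. At least $\sqrt\gamma\,n/2$ nodes remain. $\square$

**Proposition 4.5.** *For every $\eta>0$ and $p\ge C_\eta$, we have $\kappa\le\eta g+C_\eta$.*

**Proof.** Put $h(b)=r[b-1,b+p-1]+|\pi_{b-1}|$. Its sum is at most $(g+\kappa)n$. If $a$ is farther than $p$ from $b$ on $T$, the constraint for the path $(a,b,b+1,\dots,b+p-1)$ gives $\pi_a\le\ell_{ab}+h(b)$. By Proposition 4.4, at most $\gamma n$ nodes of $W$ have
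$$\pi_a>C\gamma^{-2/3}+5(g+\kappa)\gamma^{-1/2}.$$
Only finitely many $\gamma$ are needed, since $\pi\le D$. Summing over $\gamma\le\gamma_0$, the largest $\lfloor\gamma_0n\rfloor$ values of $\pi^+$ on $W$ total at most $Cn+C\sqrt{\gamma_0}(g+\kappa)n$.

For the other values, we use the depth-first search argument of [2]. By Proposition 4.3, any two disjoint sets of at least $\gamma_0n/4$ nodes are joined by an edge of length at most $K=128/\gamma_0^2$. Run depth-first search with these edges on any set of at least $\gamma_0n$ nodes. At some moment the finished and unvisited sets have equal size. No edge of the search graph joins them, so the stack is a path with at least $\gamma_0n/2$ nodes. It contains a $p$-path, so its prices cannot all exceed $K$. Hence fewer than $\gamma_0n$ prices exceed $K$.

Finally, $2\sum_W\pi_v=c(T)-r(T)\ge-gn/p$. Together these bounds give
$$\kappa\le2K+C+C\sqrt{\gamma_0}(g+\kappa)+g/p .$$
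Choose $\gamma_0$ small in terms of $\eta$. $\square$

The next proposition supplies inexpensive stretches of $T$ with almost any prescribed number of edges. We use the theorem of Chvátal and Szemerédi [4] that a digraph with $p$ nodes and minimum outdegree $d\ge1$ has a directed cycle with at most $2p/(d+1)$ arcs.

**Proposition 4.6.** *Let $0<\varepsilon<1$, $\delta=\varepsilon/4000$ and $p\ge C_\varepsilon$. There is a $C_\varepsilon$-simple family $\mathcal G$ of pairs $(y,i)$, with $y\in W$ and $1\le i\le p$, such that:*

1. *each pair satisfies $\bar r[y,y+i]\le\varepsilon g$ and $|\pi_y|,|\pi_{y+i}|\le C_\varepsilon\kappa$;*
2. *all but at most $p/200$ values of $i$ occur in at least $\delta n$ pairs. We call these values good.*

**Proof.** Call $(y,i)$ *light* if $\bar r[y,y+i]\le\varepsilon g$. Call $i$ *exceptional* if it occurs in fewer than $\varepsilon|W|/1600$ light pairs. By Markov's inequality, $p$ is not exceptional.

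Suppose that more than $p/400$ values are exceptional. Apply the cited theorem to the Cayley digraph that they generate on $\mathbb Z_p$. It gives exceptional values with $i_1+\dots+i_k=qp$, where $q\le k\le800$. The numbers $r[y,y+qp]$ are nonnegative and have mean $qg$. So $\bar r[y,y+qp]\le\varepsilon qg$ for at least a fraction $\varepsilon/2$ of the nodes $y$. For each such $y$, one of the consecutive stretches of $i_1,\dots,i_k$ edges is light. Hence some $i_t$ is not exceptional, a contradiction.

We now keep a subfamily with a short description. Let $k=\lceil2000/\delta\rceil$, and cut $T$ into $\lceil|W|/p\rceil$ blocks of at most $p$ nodes. For a block with first node $w$, sort the nodes $y'=w+1,\dots,w+2p$ by $\bar r[w,y']$. Split the sorted list into $k$ classes of size at most $3p/k$, and record the classes.

For $y$ in the block, the nodes $y'$ with $\bar r[w,y']\le\bar r[w,y]+\varepsilon g$ form an initial segment of the list. Record how many classes this segment contains completely, and keep $(y,i)$ only if $y+i$ lies in one of them. Also record the at most $n/k$ nodes with $|\pi_v|>k\kappa$, and discard the pairs with such an endpoint.

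Given $T$, this uses $O(n\log k)$ bits. All kept pairs are light, and at most $5pn/k$ light pairs are lost. So at most $p/400$ values of $i$ lose more than $\delta n$ pairs. Each nonexceptional value started with at least $2\delta n$ pairs. $\square$

Now suppose that $V\setminus W$ is split into pairs. A *cut system* consists of:

- *cut points* that divide $T$ into segments of at most $p/4$ edges;
- a *tail* $\tau_w$ at each cut point $w$, which is either trivial or a path $(w,u,v)$ with $\{u,v\}$ one of the pairs.

We require that the tail edges have total length at most $n$, and that at most $p$ of them meet any node. A cut system is then $C$-simple.

For $a\in W$, let $E_a^+$ follow $T$ forward from $a$ to the first cut point, possibly $a$ itself, and then follow its tail. Define $E_a^-$ in the same way, going backward. For a path $P$ with first node $a$, put $\nu(P)=\bar r(P)-\pi_a$.

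**Proposition 4.7.** *Let $0<\varepsilon<1$ and $p\ge C_\varepsilon$. For every cut system and either sign,*
$$\sum_{a\in W}\Big(\big(-\nu(E_a^\pm)-(\tfrac12+\varepsilon)g\big)^+\Big)^{4/3}\le C_\varepsilon\kappa^{4/3}n .$$

**Proof.** Fix the sign and omit it. Write $\Delta$ for any quantity bounded by $C_\varepsilon\kappa\gamma^{-2/3}$. We claim that if $\nu(E_a)\le-t$ on a set $A$ of $\lceil\gamma n\rceil$ nodes, then
$$t\le(\tfrac12+\varepsilon)g+\Delta.\tag{4.1}$$
Summing over $\gamma$ then proves the proposition, because $\frac23\cdot\frac43<1$. Only finitely many $\gamma$ are needed, since $\nu(E_a)\ge-2pD-g/2$. To prove (4.1), we build a $p$-path with one of the paths $E_a$ at each end.

*Step 1: enlarging the set of first nodes.* Apply Proposition 4.4 with $h=|\pi|$. It gives a set $A'$ of $\lceil\sqrt\gamma\,n/2\rceil$ nodes $b$. Each starts an elementary path $P_b$, consisting of an edge $ba$ followed by $E_a$, with
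$$\nu(P_b)\le\ell_{ab}-2\pi_b+\nu(E_a)\le-t+\Delta .$$
This path has $j_b\le p/4+3$ edges. The new edges have total length at most $C\gamma^{-1/6}n$, so the family $(P_b)$ is $C\gamma^{-1/6}$-simple.

*Step 2: fixing the number of edges.* Consider the integers $j\in[0.45p,0.55p]$, and put $j'=p-1-j$. For each $b$, both $j-1-j_b$ and $j'-1-j_b$ are good for all but at most $p/100$ choices of $j$. Fix $j$ so that this holds on a set $A''$ containing at least half of $A'$. Write $i_b=j-1-j_b$.

Call $(y,b)$ *admissible* if $b\in A''$, $(y,i_b)\in\mathcal G$, and the stretch $[y,y+i_b]$ is disjoint from $P_b$. Its *link* is the edge joining $y+i_b$ to $b$. Let $S$ be the set of nodes $y$ that belong to an admissible pair whose link has length at most $K$. We show that $|S|\ge\delta n/2$ for a suitable $K=C_\varepsilon\gamma^{-2/3}$.

Otherwise each $b\in A''$ belongs to at least $\delta n/2-p^2$ admissible pairs with $y\notin S$. Their links form a set of at least $\delta\sqrt\gamma\,n^2/24$ edges. This set is determined by $T$, $(P_b)$, $\mathcal G$, $j$ and the $n$ bits describing $S$. So it is $C_\varepsilon\gamma^{-1/6}$-simple, with a constant independent of $K$. By Proposition 4.3, it contains an edge of length at most $C_\varepsilon\gamma^{-2/3}$. Taking this value as $K$ contradicts $y\notin S$.

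Each $y\in S$ now starts a path $R_y$ with exactly $j$ edges, made of a stretch, a link and a path $P_b$. It satisfies
$$\nu(R_y)\le\varepsilon g+K-\pi_y-\pi_{y+i_b}+\nu(P_b)\le\varepsilon g-t+\Delta .$$
In the same way, we obtain a set $S'$ of at least $\delta n/2$ nodes and paths $R'_y$ with exactly $j'$ edges, satisfying the same bound.

*Step 3: joining two paths.* Record one link of length at most $K$ for each node of $S$ and of $S'$. Let each path use the least $b$ for which the pair is admissible and its link is recorded. The recorded links have total length at most $2Kn$, so both families of paths are $C_\varepsilon\gamma^{-2/3}$-simple.

These paths use only edges of $T$, tail edges and edges of bounded length. W.h.p. such edges form a graph of maximum degree $O(\ln n)$, so each path meets $o(n)$ others. Hence at least $\delta^2n^2/9$ edges $yy'$ join the first nodes of disjoint paths $R_y$ and $R'_{y'}$. By Proposition 4.3, one of them has length at most $\Delta$. It completes a $p$-path, and so
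$$-g\le\nu(R_y)+\nu(R'_{y'})+\ell_{yy'}\le2\varepsilon g-2t+\Delta .$$
This proves (4.1). $\square$

### 4.3 Isolated pairs

**Proposition 4.8.** *Let $0<\varepsilon\le0.01$. For fixed $p\ge C_\varepsilon$ and $D\ge\ln p$, w.h.p.*
$$F-Y_p\ge(1-9\varepsilon)\frac{n\ln p}{2p}.$$

**Proof.** Let $M=\lceil C/\varepsilon\rceil$ for a sufficiently large $C$, and put
$$\zeta=(\ln p)^{-6},\qquad L=\tfrac12\ln(\zeta^2p/4),\qquad m=\Big\lfloor(1-7\varepsilon)\frac{3n}{2p}\Big\rfloor .$$
Then $1<L\le D$ and $L=\frac12\ln p-O(\ln\ln p)$. Let $Z$ be a fixed set of $\lfloor\zeta n\rfloor$ customers. Split $V\setminus Z$ uniformly at random into $V_1$ and $V_2$, with $|V_2|=\lceil0.9n\rceil$.

Call $\{u,v\}\subseteq Z$ *isolated* if $\ell_{uv}\le1$ and all other edges at $u$ and $v$ are longer than $L$. Isolated pairs are disjoint. Their number has mean $(2+o(1))n/p$ and variance $O(n)$, so w.h.p. there are at least $m$. Take the first $m$ in a fixed order. Let $I$ be their $2m$ nodes, and put $W=V\setminus I$ and $T=T_W$.

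This choice depends only on $\min\{\ell_e,L\}$ for the edges meeting $Z$. Condition on these values and on the lengths inside $W$. The edges leaving the chosen pairs then have lengths $L$ plus independent exponentials of mean $n$.

Let each $u\in I$ in turn choose its $2M$ nearest nodes of $V_1$ that have not yet been chosen. Call the chosen nodes *ports*, and let $J$ be their set, so that $|J|=4Mm\ge5Mn/p$. A port $w$ chosen by $u$ gets the tail $\tau_w=(w,u,v)$, where $v$ is the partner of $u$. By symmetry, under the conditioning above, $J$ is a uniformly random subset of $V\setminus Z$ of its size.

We need four estimates. The constants in them can be chosen so that, by Markov's inequality, they hold together with probability at least $1/2$ for large $n$.

*(a) The tails.* Each tail has expected length at most $L+CM$, and length at least $L$. Hence
$$\sum_{w\in J}\ell(\tau_w)\le|J|(L+CM)\le n.\tag{4.2}$$

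*(b) The cost of the pairs.* Extend an optimal dual solution $\sigma$ for $F(W)$ by $\sigma_u=L$ on $I$. This adds $4Lm$ to $\Phi$, and the edges inside the pairs subtract at most $2Lm$. In expectation, the edges from $I$ to $W$ subtract at most $2m\sum_{v\in W}(\sigma_v^+)^2/(2n)\le Cm$, by Proposition 4.2. The edges between different pairs subtract at most $m^2L^2/n\le m$ in expectation. Hence
$$F\ge F(W)+2Lm-Cm.\tag{4.3}$$

*(c) Removing the ports.* Take an optimal dual solution $\sigma$ for $F(W\setminus J)$ and cap it at $D_0=(\ln p)^3$. By Proposition 4.2, this loses at most $2n/p$. Extend it by zero on $J$. The further loss is the sum of $(\sigma_v-\ell_{wv})^+$ over $w\in J$ and $v\in W\setminus J$.

For $v\notin Z$, the lengths $\ell_{wv}$ were not used in choosing $W$, $J$ or $\sigma$. These terms have expected sum at most $C|J|$. For $v\in Z\cap W$, the uniformity of $J$ shows that the expected number of edges $wv$ of length at most $D_0$ is at most $|J|\zeta D_0$. Each contributes at most $D_0$, and $\zeta D_0^2=1$. Hence
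$$F(W\setminus J)\le F(W)+C|J|.\tag{4.4}$$

*(d) The spacing of the ports.* Number the ports along $T$, and divide them into $M$ classes by their number modulo $M$. Each class cuts $T$ into $4m$ segments. For a segment, let $\Lambda$ be its number of edges. Let $\Lambda'\le\Lambda$ be its number of nodes outside $Z$, counting only one endpoint.

For a uniformly chosen segment, $\Lambda'$ has mean $|V\setminus Z|/(4m)\in[p/7,\,0.18p]$. Since $J$ is uniform given $T$, it converges in distribution to a sum of $M$ independent, identically distributed geometric variables. Chebyshev's inequality and comparison with a gamma variable give, for large $n$,
$$\mathbb E\big[\Lambda'\,\mathbf 1_{\Lambda'>p/5}\big]\le Cp/M,\qquad\mathbb E\big[(\Lambda')^{-3}\big]\le Cp^{-3}.$$

A segment with $\Lambda>p/4$ either has at least a fifth of its nodes in $Z$, or has $\Lambda'\ge4\Lambda/5>p/5$. Over all classes, such segments therefore have at most $(C+5\zeta M)n$ edges. Subdivide them into pieces of between $p/9$ and $p/4$ edges, using new cut points with trivial tails. We obtain $M$ cut systems whose segments, taken together, satisfy
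$$\#\{\text{segments}\}\le(1+\varepsilon)|J|,\qquad\sum\Lambda^{-3}\le C|J|p^{-3}.\tag{4.5}$$

*Bounding the prices of the pairs.* Let $\pi$ be optimal in (2.1). For an edge $(a,a+1)$ in a segment $[w,w']$ of one of the systems, the definitions give
$$\nu(E_a^-)+\nu(E_{a+1}^+)\le\bar r[w,w']+r(\tau_w)+r(\tau_{w'})+g/p.\tag{4.6}$$
By Proposition 4.7, the left side is at least $-(1+2\varepsilon)g-\xi_a$, where $\xi_a\ge0$ and $\sum_a\xi_a^{4/3}\le C_\varepsilon\kappa^{4/3}n$ in each system.

Average (4.6) over the edges of each segment, and sum over all segments of all systems. The terms $\bar r[w,w']$ cancel, because $\bar r(T)=0$. Each tail appears twice. By Hölder's inequality and (4.5), the errors contribute
$$\sum\frac{\xi_a}{\Lambda}\le\big(MC_\varepsilon\kappa^{4/3}n\big)^{3/4}\big(C|J|p^{-3}\big)^{1/4}\le C_\varepsilon\kappa|J| .$$
Proposition 4.5, with $\eta$ small in terms of $\varepsilon$, now gives
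$$\sum_{w\in J}r(\tau_w)\ge-|J|\big((1+6\varepsilon)g/2+C_\varepsilon\big).\tag{4.7}$$

Each node of $I$ is the middle node of $2M$ tails and the last node of $2M$ tails. By (4.2),
$$\sum_{w\in J}r(\tau_w)\le|J|(L+C_\varepsilon)-\sum_{w\in J}\pi_w-6M\sum_{u\in I}\pi_u.\tag{4.8}$$
We also have $2\sum_W\pi_v=c(T)-g|W|/p\ge F(W)-gn/p$. Combining this with (2.2) for $W\setminus J$ and with (4.4) gives
$$\sum_{w\in J}\pi_w\ge-C|J|-\frac{gn}{2p}\ge-|J|(C+\varepsilon g/2).\tag{4.9}$$
Since $|J|=4Mm$, inequalities (4.7)–(4.9) yield
$$2\sum_{u\in I}\pi_u\le\tfrac43m(L+C_\varepsilon)+\tfrac23m(1+7\varepsilon)g .$$

*Conclusion.* The choice of $m$ ensures that $\frac23m(1+7\varepsilon)\le(1-49\varepsilon^2)n/p\le|W|/p$. Therefore
$$Y_p=c(T)-\frac{g|W|}{p}+2\sum_{u\in I}\pi_u\le F(W)+\tfrac43m(L+C_\varepsilon)+o(n).$$
By (4.3), with probability at least $1/2-o(1)$,
$$F-Y_p\ge\tfrac23mL-C_\varepsilon\frac np\ge(1-8\varepsilon)\frac{n\ln p}{2p}.$$

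Changing all lengths at one customer changes each of $F$ and $Y_p$ by at most $4D$. By the bounded differences inequality [7], applied while exposing one customer at a time, $F-Y_p$ is w.h.p. within $o(n)$ of its mean. The claim follows. $\square$

**Proof of Theorem 2.1.** By Proposition 2.3 and $Q\ge pD$, w.h.p.
$$F-Y_p-\frac{4n}{p}\ \le\ z-\tilde z_p\ \le\ F-z_p^-+\frac{2n}{p}+o(n).$$
Apply Proposition 4.8, with a smaller $\varepsilon$, on the left, and Corollary 3.3 on the right. $\square$

## 5 Consequences and limitations

The divisibility argument of [8] extends the lower bound, up to a constant factor, to all step lengths.

**Corollary 5.1.** *There is an absolute constant $q\ge2$ such that, for all fixed $p\ge1$ and $D\ge\ln(pq)$, and every $Q\ge pqD$, w.h.p.*
$$z-\tilde z_p\ge\frac{n\ln(pq)}{4pq}.$$

**Proof.** Every $pq$-walk is a $p$-walk, so $\tilde z_p\le z_p^+\le z_{pq}^+$. Apply Theorem 2.1 with $\varepsilon=1/2$ and an integer $q\ge\max\{p_0,2\}$. $\square$

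Here $z$ may be the VF bound with two-cycle inequalities. Under these conditions, a formulation of size $O(n^2)$ thus exceeds the $p$-step bound by an amount linear in $n$. The stronger load constraints considered here do not change this, whereas adding the two-cycle inequalities raises any $p$-step bound to at least $F$.

The ratio $F/n$ tends to $2.0415\ldots$ when first $n$ and then $D$ tend to infinity [9, 12]. In the range of Theorem 2.1, the relative gap is therefore asymptotically $\ln p/(4.083\,p)$. The theorem also limits the nonmonotonicity found in [8]. For fixed $\theta>0$ and large $p$, any fixed $p'\ge(1+\theta)p$ gives a strictly better bound w.h.p., whether or not $p$ divides $p'$, provided that $D\ge\ln p'$ and $Q\ge p'D$.

The result has limitations. The threshold $p_0$ given by the proof is very large, so the constant $1/2$ is not a numerical prediction for small $p$. The depot distance can be arbitrarily large, but it stays fixed as $n$ grows. The costs are independent and do not satisfy the triangle inequality, and we make no claim about Euclidean instances.

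## 6 Conclusions

We have determined the leading term of the gap of the $p$-step relaxations for large $p$, on unit-demand instances with independent symmetric costs and long routes. The factor $1/p$ counts the junctions between steps. The factor $\frac12\ln p$ is the saving per junction, which the relaxation obtains by placing junctions at isolated pairs of customers. The corresponding rate for Euclidean instances remains open.
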